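# A Short Convergence Proof for the Inner Approximation Method over the Weakly Efficient Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamada, Tanino and Inuiguchi proposed an inner approximation algorithm for minimizing a convex function over the weakly efficient set of a problem with linear objectives and a compact convex feasible set. Their main result is that all accumulation points of its primal and dual iterates are optimal and that the objective values converge. We give a short, self-contained proof. It shows by one inequality that every accumulation point of the primal–dual pairs passes the algorithm's own stopping test. We keep the original Slater condition and the assumption that some direction decreases all the objectives. The cost function need only be continuous.

**Key words:** Weakly Efficient Set, Inner Approximation Method, Polar Set, Convergence

## 1. Introduction

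Our starting point is the multiobjective problem

$$(MOP)\quad\begin{cases}\text{maximize} & \langle c^i,x\rangle,\quad i=1,\dots,K,\\ \text{subject to} & x\in X\subset R^n.\end{cases}$$

Its weakly efficient set $X_e$ consists of those $x\in X$ for which no $y\in X$ satisfies $\langle c^i,y\rangle>\langle c^i,x\rangle$ for all $i$. A cost function $f$ is to be minimized over $X_e$. The following assumptions are in force in every statement below:

- **(A1)** $X=\{x:p(x)\le 0\}$ is compact, where $p:R^n\to R$ is convex (hence continuous) and $p(0)<0$.
- **(A2)** The cone $C_0=\{d:\langle c^i,d\rangle<0\text{ for all }i\}$ is nonempty.
- **(B)** $f:R^n\to R$ is continuous.

For polytopes $X$, Thach et al. (1996) treated this problem through the duality theory of Thach (1993). Yamada et al. (2000a) gave an inner approximation algorithm for compact convex $X$. It has since been adapted to reverse convex programs (Yamada et al. (2000b)) and to nonpolyhedral ordering cones (Ando et al. (2011)). We reprove the main result of Yamada et al. (2000a), namely their convergence Theorems 3.4–3.6, together with their Theorem 3.3 on stopping. They assume in addition that $p$ is a finite maximum of differentiable convex functions and that $f$ is convex with unique minimizer $0$. Our setting therefore contains theirs.

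Their proof has three stages. Dual accumulation points are first shown to be feasible. They are then shown to be optimal by a semicontinuity theorem of Hogan (1973). Finally, duality theory transfers the result to the primal iterates. We instead pass to the limit in both iterates at once. Each component of the limit certifies the optimality of the other, so that the three stages and the stopping theorem become one argument.

The ingredients are classical. Inequality (7) below is a form of the cutting plane argument of Cheney and Goldstein (1959), Kelley (1960) and Blankenship and Falk (1976); see Schmid and Poursanidis (2021, Lemma 3.4) for a recent instance. A longer form appears in the proof of Theorem 3.4 of Yamada et al. (2000a). Lemma 2.1 is the standard separation fact behind Thach's duality. Our contribution is the shorter route through these ideas.

Section 2 introduces the primal and dual problems. Section 3 states the algorithm and proves the main theorem. Section 4 deduces finite termination under positive tolerances.

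We write $\operatorname{int}A$ and $\operatorname{co}A$ for the interior and the convex hull of $A$, and $A^\circ=\{u:\langle u,y\rangle\le1\ \forall y\in A\}$ for its polar. The vertex set of a polytope $Q$ is $V(Q)$, and $\inf\emptyset=+\infty$. Besides compactness and elementary facts on polyhedra, we use the separation theorem: if $A$ is convex with nonempty interior and $x\notin\operatorname{int}A$, then some $a\ne0$ satisfies $\langle a,y\rangle\le\langle a,x\rangle$ for all $y\in A$ (Rockafellar (1970), Section 11).

## 2. The Problem over the Weakly Efficient Set and Its Dual

Let $C=\{d:\langle c^i,d\rangle\le0\text{ for all }i\}$. The set $X+C_0$ is an open subset of $X+C$. Conversely, if $x\in\operatorname{int}(X+C)$ and $d\in C_0$ is short enough, then $x\in X+C+d\subset X+C_0$. Hence

$$X_e=X\setminus(X+C_0)=X\setminus\operatorname{int}(X+C).$$

Put $g=f$ on $X$ and $g=+\infty$ elsewhere. Minimizing $f$ over $X_e$ is then the same as solving

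$$(MP)\quad\begin{cases}\text{minimize} & g(x)\\ \text{subject to} & x\in R^n\setminus\operatorname{int}(X+C).\end{cases}$$

Let $m=\inf(MP)$. For $u\in R^n$, set

$$X(u)=\{x\in X:\langle u,x\rangle\ge1\},\qquad g^H(u)=-\inf\{f(x):x\in X(u)\}.$$

This $g^H$ is the quasi-conjugate of $g$, including the value $g^H(0)=-\sup g=-\infty$. The dual problem is

$$(DP)\quad\begin{cases}\text{maximize} & g^H(u)\\ \text{subject to} & u\in(X+C)^\circ.\end{cases}$$

Since $C$ is a cone, $(S+C)^\circ=S^\circ\cap C^\circ$ for every set $S$ containing $0$.

**LEMMA 2.1.** *If $S$ is convex and $0\in\operatorname{int}S$, then*

$$X\setminus\operatorname{int}(S+C)=\bigcup_{u\in(S+C)^\circ}X(u).$$

*Proof.* Let $x\in X$. If $x\notin\operatorname{int}(S+C)$, choose $a\neq0$ with $\langle a,y\rangle\le\langle a,x\rangle$ for all $y\in S+C$. Then $\langle a,x\rangle>0$ because $0\in\operatorname{int}S$. Thus $u=a/\langle a,x\rangle$ lies in $(S+C)^\circ$, and $x\in X(u)$.

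If $x\in\operatorname{int}(S+C)$, then $\lambda x\in S+C$ for some $\lambda>1$. Thus $\langle u,x\rangle\le1/\lambda<1$ for all $u\in(S+C)^\circ$. □

By (A1), the lemma applies to $S=X$. Taking the infimum of $f$ over both sides gives

$$\sup(DP)=-m.\tag{1}$$

## 3. The Inner Approximation Method and Its Convergence

### 3.1. RELAXATION BY A POLYTOPE

Let $S=\operatorname{co}W$, where $W\subset X$ is finite and $0\in\operatorname{int}S$. The polyhedron

$$Q=(S+C)^\circ=\{u\in C^\circ:\langle u,z\rangle\le1\ \ \forall z\in W\}\tag{2}$$

is bounded because $0\in\operatorname{int}S$. It contains a small positive multiple of $c^1$, which is nonzero by (A2). So $Q$ is a polytope with at least one nonzero vertex.

**LEMMA 3.1.** *The sets $X(v)$, $v\in V(Q)\setminus\{0\}$, are nonempty, and their union is $X\setminus\operatorname{int}(S+C)$.*

*Proof.* A nonzero vertex $v$ satisfies $\langle v,z\rangle=1$ for some $z\in W$, since otherwise both points $(1\pm\varepsilon)v$ would lie in $Q$ for small $\varepsilon>0$. This $z$ belongs to $X(v)$. The second claim follows from Lemma 2.1, because $\langle\cdot,x\rangle$ attains its maximum over $Q$ at a vertex and $X(0)=\emptyset$. □

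### 3.2. THE ALGORITHM

Let $\phi(x;v)=\max\{p(x),\,1-\langle v,x\rangle\}$, so that

$$X(v)=\{x\in R^n:\phi(x;v)\le0\}.\tag{3}$$

The method of Yamada et al. (2000a) is the following. Ties may be broken arbitrarily, and solutions computed at earlier iterations may be reused.

**ALGORITHM IAM-(MP)**

**Initialization.** Take a finite set $V_1\subset X$ with $0\in\operatorname{int}(\operatorname{co}V_1)$, and put $k=1$.

**Step 1.** Put $S_k=\operatorname{co}V_k$ and $Q_k=(S_k+C)^\circ$. Minimize $f$ over $X(v)$ for each nonzero vertex $v$ of $Q_k$. Let $v^k$ be a vertex giving the least value, and let $x(k)\in X(v^k)$ attain that value.

**Step 2.** Find a minimizer $z^k$ of $\phi(\cdot\,;v^k)$ over $R^n$, and put $\alpha_k=\phi(z^k;v^k)$. If $\alpha_k=0$, stop. Otherwise put $V_{k+1}=V_k\cup\{z^k\}$, increase $k$ by one and go to Step 1.

Suppose that $V_k\subset X$. The compact sets $X(v)$ in Step 1 are nonempty by Lemma 3.1, so $v^k$ and $x(k)$ exist. By (3), $X(v^k)$ is a nonempty compact sublevel set of $\phi(\cdot\,;v^k)$, so $z^k$ exists and lies in $X$. By induction, the algorithm is well defined and $V_k\subset X$ for all $k$.

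By Lemma 3.1, $x(k)$ minimizes $f$ over $X\setminus\operatorname{int}(S_k+C)$. By Lemma 2.1, $v^k$ therefore maximizes $g^H$ over $Q_k$. These are the relaxed problems $(P_k)$ and $(D_k)$ of Yamada et al. (2000a). The sets $X\setminus\operatorname{int}(S_k+C)$ decrease and contain $X_e$, so

$$f(x(1))\le f(x(2))\le\dots\le m.\tag{4}$$

Moreover, by construction,

$$v^k\in C^\circ,\qquad x(k)\in X(v^k),\qquad g(x(k))=f(x(k))=-g^H(v^k).\tag{5}$$

### 3.3. THE STOPPING CRITERION

The next lemma states the stopping test for an arbitrary pair, so that it can also be applied to limits.

**LEMMA 3.2.** *Let $v\in C^\circ$, $x\in X(v)$ and $f(x)\le m$. Suppose that*

$$\phi(y;v)\ge0\quad\text{for all }y\in R^n.\tag{6}$$

*Then $x$ solves $(MP)$ and $v$ solves $(DP)$.*

*Proof.* For $y\in X$ and $0<\lambda<1$, convexity gives $p(\lambda y)\le(1-\lambda)p(0)<0$. So (6), applied at $\lambda y$, forces $\lambda\langle v,y\rangle\le1$. Letting $\lambda\to1$, we get $v\in X^\circ\cap C^\circ=(X+C)^\circ$. By Lemma 2.1, $x$ is then feasible for $(MP)$, and hence $f(x)=m$. Finally, $g^H(v)\ge-f(x)=\sup(DP)$ by (1). □

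### 3.4. CONVERGENCE

**THEOREM 3.1.** *Under (A1), (A2) and (B), every run of Algorithm IAM-(MP) has the following properties.*

*(i) If it stops at iteration $k$, then $x(k)$ solves $(MP)$ and $v^k$ solves $(DP)$.*

*(ii) If it is infinite, then $\{x(k)\}$ and $\{v^k\}$ are bounded. Every accumulation point of $\{x(k)\}$ lies in $X\setminus\operatorname{int}(X+C)$ and solves $(MP)$. Every accumulation point of $\{v^k\}$ lies in $(X+C)^\circ$ and solves $(DP)$. Furthermore,*

$$\lim_{k\to\infty}g(x(k))=\inf(MP),\qquad\lim_{k\to\infty}g^H(v^k)=\sup(DP).$$

*Proof.* (i) If $\alpha_k=0$, then $v^k$ satisfies (6). By (4) and (5), Lemma 3.2 applies.

(ii) The pairs $(x(k),v^k)$ lie in the compact set $X\times Q_1$. Hence any accumulation point of either sequence is a component of the limit $(\bar x,\bar v)$ of some subsequence of pairs. By (4), (5) and continuity, $\bar v\in C^\circ$, $\bar x\in X(\bar v)$ and $f(\bar x)\le m$.

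The sets $Q_k$ are closed and decreasing, so $\bar v$ lies in all of them. By (2), $\langle\bar v,z^k\rangle\le1$ for every $k$. Consequently, for every $y\in R^n$,

$$\phi(y;v^k)\ \ge\ \phi(z^k;v^k)\ \ge\ 1-\langle v^k,z^k\rangle\ \ge\ \langle\bar v-v^k,z^k\rangle.\tag{7}$$

Along the subsequence, the left side tends to $\phi(y;\bar v)$. The right side tends to $0$, since $z^k$ stays in the bounded set $X$. Thus $\bar v$ satisfies (6), and Lemma 3.2 shows that $\bar x$ and $\bar v$ are feasible and optimal.

The monotone sequence (4) has a subsequence tending to $f(\bar x)=m$, so it converges to $m$. Both limits now follow from (5) and (1). □

**REMARK 3.1.** Since $\bar x\in X(\bar v)$, no multiple $\lambda\bar v$ with $\lambda>1$ lies in $X^\circ$. Hence $\bar v\notin\operatorname{int}X^\circ$, which is Corollary 3.1 of Yamada et al. (2000a).

**REMARK 3.2.** The proof of (ii) does not use $\alpha_k\ne0$. It remains valid when the stopping test is removed from Step 2.

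## 4. Finite Termination under Tolerances

Let $E(C)$ be a finite set generating the cone $C$, let $\partial p(x)$ be the subdifferential of $p$ at $x$, and put

$$\eta(x)=\min_{w\in\partial p(x)}\ \max_{y\in E(C)}\langle w,y\rangle.$$

When $p$ is a finite maximum of differentiable convex functions, this is the value of the linear program $(LP(x))$ of Yamada et al. (2000a). Given $\gamma_1,\gamma_2>0$ and positive numbers $\tau_k\to0$, their modified algorithm replaces the test $\alpha_k=0$ by

$$p(x(k))>\max\{p(0),-\gamma_1\}\quad\text{and}\quad\tau_k\,\eta(x(k))\le\gamma_2.\tag{8}$$

A point accepted by this test need not be exactly weakly efficient.

**THEOREM 4.1.** *Under (A1), (A2) and (B), and with $\gamma_1,\gamma_2,\tau_k$ as above, the algorithm with test (8) stops after finitely many iterations.*

*Proof.* Suppose that it does not. By Theorem 3.1 and Remark 3.2, all accumulation points of the bounded sequence $\{x(k)\}$ lie in $X\setminus\operatorname{int}X$, where $p=0$. Thus $p(x(k))\to0$. The subgradient inequality gives $\eta(x)\le\max_{y\in E(C)}\,[p(x+y)-p(x)]$, so $\eta$ is bounded above on $X$. Hence (8) holds for all large $k$, a contradiction. □

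## 5. Conclusion

We have proved the convergence theorem of Yamada et al. (2000a) for the same algorithm under weaker assumptions. Three observations shorten the proof.

First, the feasible set of each subproblem in Step 1 is a sublevel set of $\phi$, so one argument shows that both steps can be executed.

Second, (7) gives the stopping condition directly in the limit. It replaces the extraction of a limit of $\{z^k\}$, the separate analysis of $\alpha_k$ and the subsequent argument by contradiction.

Third, the limit $\bar x\in X(\bar v)$ itself gives the bound $g^H(\bar v)\ge-f(\bar x)$. This removes the need for Hogan's theorem, and no semicontinuity or quasi-convexity of $g^H$ is used. The equality $\langle v^k,x(k)\rangle=1$, which the original proof derives from its assumptions on $f$, is also unnecessary. The only duality needed is Lemma 2.1, proved above.
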